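# Encoding Dependence of Non-negative Partial Information Decompositions with a Target Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how strongly a Partial Information Decomposition (PID) with non-negative atoms and a target chain rule must depend on the encoding of its target. For any distribution on finite alphabets and any number of sources, we consider the decompositions that invertible re-encodings of many independent copies of the target force on all such PIDs at once, per copy and in the limit. These decompositions form a convex set, and we determine its affine hull exactly from the less noisy order of the source collections. We also give a single-letter formula for the range of every pairwise redundancy on this set, and we determine the maximum of every atom up to a factor that depends only on its antichain. If the target is a copy of the sources and no source is a function of the others, the consistency equations are the only linear relations that hold throughout the set. Finally, we consider classes of finite distributions closed under independent copies, functions of the target, and conditioning on such functions. On such a class, non-negativity, the target chain rule and re-encoding invariance are compatible if and only if the less noisy order is total for every member.

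## 1 Introduction

Partial Information Decomposition (PID) divides the information that several sources carry about a target into atoms, one for each pattern of source collections that give access to it [1, 2]. Shannon's quantities do not determine the atoms, so one asks which further properties can be imposed. Several natural combinations cannot [3, 4, 5]. Matthias, Makkeh, Wibral and Gutknecht [6] showed that no PID has non-negative atoms, obeys a chain rule in the target, and is invariant under invertible re-encodings. Liardi et al. [7] discuss the same obstruction for monotonic redundancy functions, and Gutknecht [8] proved a counterpart for a chain rule in the sources.

The first two of these properties can be had together. The *chained PID* of [6] passes through the components of the target in order and adds up conditional decompositions. For independent fair bits $S_1,S_2$, it assigns one unique bit to each source when the target is $(S_1,S_1\oplus S_2)$. When the two components are exchanged, it assigns one redundant and one synergistic bit.

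A researcher who accepts this dependence will want to know how much of a reported decomposition belongs to the distribution and how much to the encoding. A counterexample does not answer this. Nor does it settle a question left open in [6]: on which restricted classes of distributions can all three properties hold?

We treat both questions for finite alphabets and any number of sources. We call a decomposition *forced* if re-encoding many independent copies of the target brings the atoms per copy arbitrarily close to it, simultaneously for all non-negative PIDs with a target chain rule. The forced decompositions thus depend on the distribution alone. They turn out to be governed by the less noisy order [9] of the channels from the target to the source collections.

Our main result determines their affine hull (Theorem 3). An atom vanishes in all forced decompositions exactly when its access pattern contradicts the less noisy order. The remaining atoms satisfy no linear relation beyond the consistency equations. On the way we find the exact range of each pairwise redundancy (Theorem 1) and the maximum of each atom up to a combinatorial factor (Theorem 2). We then answer the question of [6] for all classes closed under independent copies, functions of the target and conditioning on such functions. The three properties are compatible on such a class exactly when the less noisy order is total for each member (Theorem 4).

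## 2 Background

All random variables take finitely many values, logarithms are to base two, and $n\ge2$ is fixed. The sources are $\mathbf S=(S_1,\dots,S_n)$ and the target is $T$. For $\mathbf a\subseteq[n]$ we write $S_{\mathbf a}=(S_i)_{i\in\mathbf a}$ and $I(\mathbf a)=I(S_{\mathbf a};T)$. A superscript $N$ denotes $N$ independent copies, $V_{<l}=(V_1,\dots,V_{l-1})$, and $t_+=\max(t,0)$.

### 2.1 Partial Information Decomposition

We follow [2, 6]. A *parthood distribution* is a monotone function $f:\mathcal P([n])\to\{0,1\}$ with $f(\emptyset)=0$ and $f([n])=1$. Its minimal sets with value one form its antichain. The set $\mathcal B_n$ of parthood distributions is closed under the pointwise minimum $\wedge$ and maximum $\vee$. The unit vectors of $\mathbb R^{\mathcal B_n}$ are denoted by $e_f$.

**Definition 1 (Decomposition).** A *profile* is a monotone function $x:\mathcal P([n])\to[0,\infty)$ with $x(\emptyset)=0$. A *decomposition* of $x$ is a vector $\pi\in\mathbb R^{\mathcal B_n}$ satisfying the consistency equations
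$$\sum_{f}\pi(f)\,f(\mathbf a)=x(\mathbf a)\qquad\text{for all }\mathbf a\subseteq[n].$$
A *PID* assigns to each joint distribution of $(\mathbf S,T)$ a decomposition $\Pi(\mathbf S;T)$ of the profile $I$. Its entries are the *atoms*.

The redundancy $I_\cap(\mathbf a,\mathbf b)$ of a decomposition is the sum of the atoms with $f(\mathbf a)=f(\mathbf b)=1$. The conditional PID $\Pi(\mathbf S;T\mid Z)$ is the average of $\Pi$ over the conditional distributions given $Z=z$. It decomposes the profile $\mathbf a\mapsto I(S_{\mathbf a};T\mid Z)$.

Every profile $x$ has a non-negative decomposition by level sets:
$$\mu(x)(f)=\Big(\min_{f(\mathbf a)=1}x(\mathbf a)-\max_{f(\mathbf b)=0}x(\mathbf b)\Big)_+ . \tag{2.1}$$
This is the length of the set of $t\ge0$ for which the indicator of $\{x>t\}$ equals $f$. The map $\mu$ is continuous and positively homogeneous, and the redundancy of $\mu(x)$ is $\min\{x(\mathbf a),x(\mathbf b)\}$. Thus $\mu(I)$ is the minimum mutual information (MMI) PID [10].

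### 2.2 The less noisy order

**Definition 2 (Less noisy order [9]).** Fix the channel $p(\mathbf s\mid t)$ on the support of $T$. We write $\mathbf a\sqsubseteq\mathbf b$ if
$$I(S_{\mathbf a};V)\le I(S_{\mathbf b};V)$$
for every Markov chain $V-T-\mathbf S$ with this channel and an arbitrary distribution of $(V,T)$. A parthood distribution is *admissible* if $\mathbf a\sqsubseteq\mathbf b$ implies $f(\mathbf a)\le f(\mathbf b)$.

The relation $\sqsubseteq$ is a preorder extending inclusion. We denote the number of its equivalence classes by $c$ and the set of admissible parthood distributions by $\mathcal B^*$. Gomes and Figueiredo [11] used this order to define a redundancy measure. Here it will emerge from the chain rule.

## 3 Properties and Forced Decompositions

We use three properties from [6].

**Property 1 (Local Positivity, LP).** All atoms are non-negative.

**Property 2 (Target Chain Rule, TCR).** If $T=(T_1,T_2)$, then $\Pi(\mathbf S;T)=\Pi(\mathbf S;T_1)+\Pi(\mathbf S;T_2\mid T_1)$.

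**Property 3 (Re-encoding Invariance, REI).** The atoms are unchanged by invertible transformations of the individual sources and of the target.

As in [6], $T_1$ and $T_2$ may be vectors, and vectors are joined by concatenation. It is shown there that **TCR** for the atoms is equivalent to the chain rule for redundancy. It is also shown that chaining any non-negative PID gives a PID with **LP** and **TCR**. We need the case of the *chained MMI PID*,
$$\Pi^{\rm ch}(\mathbf S;(T_1,\dots,T_k))=\sum_{l=1}^k\Pi^{\rm MMI}(\mathbf S;T_l\mid T_{<l}).$$

An *encoding* of $T$ is a vector $W=(W_1,\dots,W_k)$ of functions of $T$ which together determine $T$.

**Definition 3 (Forced decomposition).** A vector $\pi\in\mathbb R^{\mathcal B_n}$ is *forced* for $(\mathbf S,T)$ if, for every $\varepsilon>0$, there are an $N$ and an encoding $W$ of $T^N$ such that
$$\big\|\tfrac1N\,\Pi(\mathbf S^N;W)-\pi\big\|_1\le\varepsilon$$
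for every PID satisfying **LP** and **TCR**. The set of forced vectors is denoted by $\mathcal F$.

The source $S_i$ is replaced here by $S_i^N$, and only the target is re-encoded. The set $\mathcal F$ is closed and consists of non-negative decompositions of $I$, so it is compact.

## 4 Results on Encoding Dependence

We first describe $\mathcal F$ without reference to any PID (Section 4.1). We then determine the ranges of pairwise redundancies (Section 4.2), bound the individual atoms (Section 4.3), and compute the affine hull (Section 4.4). Section 4.5 explains a difference between two sources and three.

### 4.1 Schedules

A *disclosure* of $T$ is a vector $V=(V_1,\dots,V_k)$ such that $V-T-\mathbf S$ is a Markov chain and $V$ determines $T$. It may therefore use private randomness. Its *schedule* is the list of profiles
$$x_l(\mathbf a)=I(S_{\mathbf a};V_l\mid V_{<l}),\qquad l=1,\dots,k.$$
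They sum to $I$. For a disclosure of $T^N$, the *normalized* schedule is the schedule divided by $N$.

A list of $k$ profiles is *attainable* if it is a limit of normalized schedules of encodings with $k$ components. It is *pure* if every entry is a multiple of a parthood distribution. Its *value* is $\sum_l\mu(x_l)$.

The first lemma shows that a nearly pure schedule leaves a PID no freedom. Put
$$\sigma(x)=\sum_{\mathbf a}\min\{x(\mathbf a),\,x([n])-x(\mathbf a)\}.$$
This function is continuous and positively homogeneous, and it vanishes on multiples of parthood distributions.

**Lemma 1.** *If an encoding $W$ has schedule $(x_l)$ and $\Pi$ satisfies **LP** and **TCR**, then*
$$\Big\|\Pi(\mathbf S;W)-\sum_l\mu(x_l)\Big\|_1\le2\sum_l\sigma(x_l).$$

*Proof.* By **TCR**, $\Pi(\mathbf S;W)=\sum_l\Pi(\mathbf S;W_l\mid W_{<l})$. By **LP**, the $l$th term is a non-negative decomposition of $x_l$. It suffices to show that any two non-negative decompositions of a profile $x\ne0$ are within distance $2\sigma(x)$.

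Let $f$ be the indicator of $\{x>x([n])/2\}$. In either decomposition, the atoms $g$ with $g(\mathbf a)\ne f(\mathbf a)$ have total mass $\min\{x(\mathbf a),x([n])-x(\mathbf a)\}$. Hence both decompositions put all but at most $\sigma(x)$ of their mass on $f$. Both have total mass $x([n])$, and the claim follows. ∎

The second lemma collects the coding arguments.

**Lemma 2.**

(i) *Inserting zero entries preserves attainability. The attainable lists of a given length form a closed convex set.*

(ii) *The schedule of every disclosure of $T$ is attainable.*

(iii) *For every attainable list there is a pure attainable list with the same value.*

*Proof.* See Appendices A.1–A.3. ∎

**Proposition 1.** *The set $\mathcal F$ is the closure of the set of values of attainable lists. It is also the closure of the set of all vectors $\Pi^{\rm ch}(\mathbf S^N;W)/N$, where $W$ is an encoding of $T^N$. It is convex.*

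*Proof.* Take a pure attainable list and encodings whose normalized schedules converge to it. By Lemma 1 and the properties of $\mu$ and $\sigma$, its value is forced. By Lemma 2(iii), the value of every attainable list is forced.

By definition, every forced vector is a limit of vectors $\Pi^{\rm ch}(\mathbf S^N;W)/N$. It remains to show that these are values of attainable lists. Replace $W_l$ by a run of components $W_{l,w}$, one for each value $w$ of $W_{<l}$. Let $W_{l,w}$ equal $W_l$ if $W_{<l}=w$, and let it be constant otherwise. In the resulting encoding, the schedule entry of $W_{l,w}$ is
$$p(w)\,I(S_{\mathbf a}^N;W_l\mid W_{<l}=w).$$
By homogeneity of $\mu$, the value of this schedule is $\Pi^{\rm ch}(\mathbf S^N;W)$.

For convexity, pad one attainable list with zeros at the end and another with zeros at the beginning, so that they occupy disjoint positions. A convex combination of the padded lists is attainable, and its value is the same combination of the two values. ∎

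In particular, $\mathcal F$ contains the MMI decomposition $\mu(I)$, which is the value of the one-entry list $(I)$.

### 4.2 The range of pairwise redundancies

For two collections $\mathbf a,\mathbf b$, define
$$U(\mathbf a\backslash\mathbf b)=\sup_V\sum_l\big(I(S_{\mathbf a};V_l\mid V_{<l})-I(S_{\mathbf b};V_l\mid V_{<l})\big)_+ , \tag{4.1}$$
where $V$ ranges over the disclosures, of any length, of a *single* copy of $T$.

**Theorem 1 (Pairwise redundancies).** *For all $\mathbf a,\mathbf b\subseteq[n]$, the values of $I_\cap(\mathbf a,\mathbf b)$ on $\mathcal F$ form exactly the interval*
$$\big[\,I(\mathbf a)-U(\mathbf a\backslash\mathbf b),\ \min\{I(\mathbf a),I(\mathbf b)\}\,\big].$$

*Proof.* The values form a compact interval because $\mathcal F$ is compact and convex. Non-negativity gives the upper bound, and $\mu(I)$ attains it.

For the value of an attainable list we have
$$I(\mathbf a)-I_\cap(\mathbf a,\mathbf b)=\sum_l\big(x_l(\mathbf a)-x_l(\mathbf b)\big)_+ .$$
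By Lemma 2(ii), the supremum of this sum over attainable lists is at least $U(\mathbf a\backslash\mathbf b)$. For the reverse inequality it suffices to show that the schedule of every disclosure $V$ of $T^N$ satisfies
$$\sum_l\big(x_l(\mathbf a)-x_l(\mathbf b)\big)_+\le N\,U(\mathbf a\backslash\mathbf b). \tag{4.2}$$

We use the telescoping identity of Csiszár and Körner [12]. Let $Y_j$ and $Z_j$ be the $j$th copies of $S_{\mathbf a}$ and $S_{\mathbf b}$, and let $C_j=(Y_{<j},Z_{>j})$. For any random variable $A$,
$$H(Y^N\mid A)-H(Z^N\mid A)=\sum_j\big[H(Y_j\mid C_j,A)-H(Z_j\mid C_j,A)\big],$$
since the $j$th summand equals $H(Y_{\le j},Z_{>j}\mid A)-H(Y_{<j},Z_{\ge j}\mid A)$. Subtracting the case $A=V_{\le l}$ from the case $A=V_{<l}$ gives
$$x_l(\mathbf a)-x_l(\mathbf b)=\sum_j\big[I(Y_j;V_l\mid C_j,V_{<l})-I(Z_j;V_l\mid C_j,V_{<l})\big].$$
The positive part of this sum is at most the sum of the positive parts.

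For each $j$, the vector $(C_j,V_1,\dots,V_k)$ is a disclosure of the $j$th copy of $T$, because the other copies are independent of the $j$th. So for fixed $j$ the positive parts sum over $l$ to at most $U(\mathbf a\backslash\mathbf b)$. This proves (4.2). ∎

For $n=2$, a decomposition is determined by its redundancy, so Theorem 1 describes $\mathcal F$ completely. The next lemma connects it with the less noisy order.

**Lemma 3.** *$U(\mathbf a\backslash\mathbf b)=0$ if and only if $\mathbf a\sqsubseteq\mathbf b$.*

*Proof.* If $\mathbf a\sqsubseteq\mathbf b$, apply Definition 2 under each conditional distribution given $V_{<l}$. Every term of (4.1) vanishes.

Otherwise, let $q(v,t)$ violate the inequality in Definition 2 by $\delta>0$. Choose $\varepsilon>0$ with $\varepsilon q(t)\le p(t)$ for all $t$. Let $V_1$ be a bit with $P(V_1=1,T=t)=\varepsilon q(t)$. Draw $V_2$ from $q(v\mid t)$ if $V_1=1$, and let it be constant otherwise. For the disclosure $(V_1,V_2,T)$, the second term of (4.1) is $\varepsilon\delta>0$. ∎

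For binary targets the supremum can be evaluated. Let $P_q$ be the distribution of $S_{\mathbf a}$ when $P(T=1)=q$, and let
$$J_{\mathbf a}(q)=\sum_s\frac{(P_1(s)-P_0(s))^2}{P_q(s)}$$
be its Fisher information.

**Proposition 2.** *If $T\in\{0,1\}$ and $P(T=1)=p\in(0,1)$, then*
$$U(\mathbf a\backslash\mathbf b)=\frac1{\ln2}\int_0^1\big(\min\{p,q\}-pq\big)\,\big(J_{\mathbf a}(q)-J_{\mathbf b}(q)\big)_+\,dq .$$

*Proof.* See Appendix A.4. ∎

*Example.* Let $T$ and $C$ be independent fair bits, $S_1=\min(C,T)$ and $S_2=\max(C,T)$, a distribution also used in [8]. Then $I(\{1\})=I(\{2\})=\frac34\log\frac43$, and the two Fisher informations are $1/(q(2-q))$ and $1/(1-q^2)$. Proposition 2 gives $U(\{1\}\backslash\{2\})=\frac14\log\frac43$. The forced redundancies therefore fill
$$\big[\tfrac12\log\tfrac43,\ \tfrac34\log\tfrac43\big]\approx[0.208,\ 0.311].$$
Non-negativity alone allows $[0.123,\,0.311]$, so not every non-negative decomposition is forced.

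### 4.3 The size of individual atoms

In the example of [6], one encoding gives two unique bits and another gives a redundant and a synergistic bit. The next lemma shows that this exchange can be applied to any two atoms of any forced decomposition. The proof staggers independent blocks, an idea taken from universal polar coding [13, 14].

**Lemma 4 (Exchange).** *Let $\pi\in\mathcal F$, $f,g\in\mathcal B_n$ and $0\le\tau\le\min\{\pi(f),\pi(g)\}$. Then*
$$\pi+\tau\,(e_{f\wedge g}+e_{f\vee g}-e_f-e_g)\in\mathcal F .$$

*Proof.*

*Step 1: Entries can be merged regardless of their positions.* We claim that for every attainable list $(x_1,\dots,x_k)$ and every $G\subseteq[k]$,
$$\mu\Big(\sum_{l\in G}x_l\Big)+\sum_{l\notin G}\mu(x_l)\in\mathcal F. \tag{4.3}$$
Put $\gamma(l)=0$ for $l\in G$ and $\gamma(l)=l$ otherwise. Fix $K\ge k$, and consider lists whose positions are the pairs $(s,\gamma)$ with $2\le s\le K+k$ and $0\le\gamma\le k$, ordered lexicographically. For $r=1,\dots,K$, form the list with $x_l$ at position $(r+l,\gamma(l))$ and zeros elsewhere. It arises from the original list by inserting zeros. By Lemma 2(i), the average of these $K$ lists is attainable.

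In the average, each $x_l/K$ with $l\notin G$ occupies $K$ positions on its own. The position $(s,0)$ holds $\sum_{l\in G}x_l/K$ whenever $k+1\le s\le K+1$. The other $2k-2$ positions $(s,0)$ hold entries of size $O(1/K)$. As $K\to\infty$, the value of the average tends to the vector in (4.3).

*Step 2: Merging the atoms $f$ and $g$.* We may assume $f\ne g$ and $\tau>0$. Put $\alpha=\tau/\pi(f)$ and $\beta=\tau/\pi(g)$. Let $\pi'$ be the value of a pure attainable list.

An entry $x$ can be replaced by consecutive entries $\lambda x,(1-\lambda)x$, by averaging the lists with $(x,0)$ and $(0,x)$ in its place. Divide every multiple of $f$ in this way with $\lambda=\alpha$, and every multiple of $g$ with $\lambda=\beta$. Merging all the first parts by (4.3) gives
$$\pi'-\alpha\pi'(f)\,e_f-\beta\pi'(g)\,e_g+\mu\big(\alpha\pi'(f)\,f+\beta\pi'(g)\,g\big)\in\mathcal F .$$
By Proposition 1 and Lemma 2(iii), we can let $\pi'\to\pi$. The claim follows since $\mu(f+g)=e_{f\wedge g}+e_{f\vee g}$. ∎

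For $f\in\mathcal B_n$, consider the pairs $(\mathbf a,\mathbf b)$ in which $\mathbf a$ is inclusion-minimal with $f(\mathbf a)=1$ and $\mathbf b$ is inclusion-maximal with $f(\mathbf b)=0$. Let $m(f)$ be the number of these pairs, and let $u(f)$ be the least value of $U(\mathbf a\backslash\mathbf b)$ among them.

**Theorem 2 (Individual atoms).** *For every $f\in\mathcal B_n$,*
$$\frac{u(f)}{m(f)}\le\max_{\pi\in\mathcal F}\pi(f)\le u(f).$$
*In particular, the atom $f$ is positive in some forced decomposition if and only if $f$ is admissible.*

*Proof.* Write $u=u(f)$ and $m=m(f)$. For each of the $m$ pairs, let
$$\mathcal G_{\mathbf{ab}}=\{g\in\mathcal B_n: g(\mathbf a)=1,\ g(\mathbf b)=0\}.$$
By Theorem 1, the largest mass that a forced decomposition puts on $\mathcal G_{\mathbf{ab}}$ is $U(\mathbf a\backslash\mathbf b)$. Since $f\in\mathcal G_{\mathbf{ab}}$, the upper bound follows.

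For the lower bound, assume $u>0$. For each pair choose $\pi_{\mathbf{ab}}\in\mathcal F$ and a probability vector $\nu_{\mathbf{ab}}$ on $\mathcal G_{\mathbf{ab}}$ with $\pi_{\mathbf{ab}}\ge u\,\nu_{\mathbf{ab}}$. The average $\pi$ of the $\pi_{\mathbf{ab}}$ is forced, and $\pi\ge\frac um\sum\nu_{\mathbf{ab}}$.

Every family $(g_{\mathbf{ab}})$ with $g_{\mathbf{ab}}\in\mathcal G_{\mathbf{ab}}$ satisfies
$$f=\bigvee_{\mathbf a}\bigwedge_{\mathbf b}g_{\mathbf{ab}}. \tag{4.4}$$
Indeed, a set on which $f=1$ contains some $\mathbf a$, and there $g_{\mathbf{ab}}=1$ for all $\mathbf b$. A set on which $f=0$ is contained in some $\mathbf b$, and there $g_{\mathbf{ab}}=0$ for all $\mathbf a$.

For each family, reserve the mass $\frac um\prod\nu_{\mathbf{ab}}(g_{\mathbf{ab}})$ on each of its $m$ members. Summed over all families, the reservations amount to $\frac um\sum\nu_{\mathbf{ab}}$, so $\pi$ covers them.

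Now evaluate (4.4) one operation at a time, applying Lemma 4 to the reserved masses. Each $g_{\mathbf{ab}}$ occurs once in the formula, so each reservation is used once. Each operation produces the same mass on its result, which is then reserved for the next operation. At the end, the mass belonging to the family appears on $f$. Doing this for all families gives a forced decomposition with at least $u/m$ on $f$.

Finally, $\sqsubseteq$ extends inclusion, so $f$ is inadmissible exactly when $\mathbf a\sqsubseteq\mathbf b$ for one of the $m$ pairs. By Lemma 3, this means $u=0$. ∎

Building an access pattern from a monotone formula is the method of Benaloh and Leichter for secret sharing [15]. Rauh [16] related access structures to PID atoms. In Theorem 2 the sources are given, and the pattern is produced by re-encoding the target alone.

### 4.4 The affine hull

We can now prove the main result.

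**Theorem 3 (Affine hull).** *The affine hull of $\mathcal F$ consists of all real decompositions of $I$ that vanish outside $\mathcal B^*$. Its dimension is*
$$|\mathcal B^*|-c+1 .$$
*It is a single point if and only if $\sqsubseteq$ is total.*

*Proof.* If $c=1$, then $I=0$, $\mathcal B^*$ is empty and $\mathcal F=\{0\}$. So assume $c>1$.

*Step 1: Exchanges give directions in $\mathcal F$.* By Theorem 2, all forced decompositions vanish outside $\mathcal B^*$. By convexity, one of them is positive on all of $\mathcal B^*$. The set $\mathcal B^*$ is closed under $\wedge$ and $\vee$.

Let $D$ be the span of the vectors $e_{f\wedge g}+e_{f\vee g}-e_f-e_g$ with $f,g\in\mathcal B^*$. Let $L$ be the kernel of the map $\pi\mapsto\sum_f\pi(f)f$ on $\mathbb R^{\mathcal B^*}$. The direction space of the affine hull is contained in $L$, and by Lemma 4 it contains $D$.

*Step 2: Exchanges span the kernel.* This is the classical description of valuations on a distributive lattice [17]; we include the argument. For each equivalence class other than that of $\emptyset$, choose a representative $\mathbf a$ and let $f_{\mathbf a}$ be the indicator of $\{\mathbf b:\mathbf a\sqsubseteq\mathbf b\}$. These $c-1$ functions are admissible. They are linearly independent, since their values on the representatives form a unitriangular matrix in a suitable order.

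The support of any other $f\in\mathcal B^*$ has at least two minimal classes. Deleting one or the other gives $g,g'\in\mathcal B^*$ with $g\vee g'=f$. Hence
$$e_f\equiv e_g+e_{g'}-e_{g\wedge g'}\pmod D,$$
and the three functions on the right have smaller supports. By induction, every vector in $\mathbb R^{\mathcal B^*}$ is congruent modulo $D$ to a combination of the $e_{f_{\mathbf a}}$. For a vector in $L$, this combination also lies in $L$, so it is zero by linear independence. Thus $L=D$ and $\dim L=|\mathcal B^*|-(c-1)$.

*Step 3: The case of dimension zero.* If $\sqsubseteq$ is total, every admissible function is one of the $f_{\mathbf a}$. If $\mathbf a$ and $\mathbf b$ are incomparable, then $f_{\mathbf a}\vee f_{\mathbf b}$ is admissible and is not one of them. ∎

**Corollary 1.** *Let $T=(S_1,\dots,S_n)$, and suppose that no source is a function of the others. Then $\dim\mathcal F=|\mathcal B_n|-2^n+1$. A linear combination of atoms is constant on $\mathcal F$ if and only if it is a linear combination of the left-hand sides of the consistency equations.*

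*Proof.* If $\mathbf a\not\subseteq\mathbf b$, the disclosure $(S_{\mathbf b},T)$ shows that $U(\mathbf a\backslash\mathbf b)\ge H(S_{\mathbf a}\mid S_{\mathbf b})>0$. So $\sqsubseteq$ is inclusion, $\mathcal B^*=\mathcal B_n$ and $c=2^n$. Apply Theorem 3. ∎

For $n=2,3,4$, the dimensions are $1$, $11$ and $151$. The corollary covers union information, weak synergy and every other sum of atoms considered in [6]. For these targets, none of them is independent of the encoding unless the consistency equations already determine it.

### 4.5 Relation between the cases of two and three sources

For two sources, Theorem 1 shows that values of single-copy disclosures approach both ends of $\mathcal F$. For three sources, their closed convex hull can be strictly smaller than $\mathcal F$.

Let $T=(S_1,S_2)$ consist of two independent fair bits. Let $S_3=(J,S_J)$, where $J$ is uniform on $\{1,2\}$ and independent of $T$. Every single-copy schedule satisfies
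$$x_l(\{3\})=\tfrac12\big(x_l(\{1\})+x_l(\{2\})\big).$$
By (2.1), its value therefore vanishes on the atom $f$ with antichain $\{3\}\{1,2\}$.

On the other hand, disclosing the two bits in either order shows that $u(f)\ge\frac12$, and $m(f)=4$. By Theorem 2, an encoding of many copies gives this atom at least $\frac18$ bit per copy in the limit. Thus the exchanges between independent blocks in Lemma 4 produce atoms that no single-copy disclosure produces.

## 5 Restricted Classes of Distributions

We now turn to the question of where **LP**, **TCR** and **REI** can hold together. Call a class $\mathcal K$ of finite joint distributions *closed* if, together with $(\mathbf S,T)$, it contains:

(i) $(\mathbf S^N,T^N)$ for every $N$;

(ii) $(\mathbf S,\varphi(T))$ for every function $\varphi$, possibly vector-valued;

(iii) the conditional distributions of $(\mathbf S,T)$ given the values of any such $\varphi(T)$.

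The last two conditions ensure that **TCR** and re-encodings of the target make sense within $\mathcal K$. The first allows the experiment to be repeated.

**Theorem 4 (Compatibility on closed classes).** *A closed class $\mathcal K$ admits a PID satisfying **LP**, **TCR** and **REI** if and only if $\sqsubseteq$ is total for every member of $\mathcal K$. In that case the MMI PID satisfies all three. The equivalence remains true if **REI** is weakened to invariance under permutations of the target components.*

*Proof.* Suppose that $\sqsubseteq$ is total for every member. The MMI PID satisfies **LP** and **REI**. Let $T=(T_1,T_2)$. By Definition 2, the profiles of $T$, of $T_1$, and of $T_2$ given $T_1=t_1$ are all monotone for the order $\sqsubseteq$ of $(\mathbf S,T)$. Their level-set decompositions are therefore supported on $\mathcal B^*$. So both sides of **TCR** are decompositions of $I$ supported on $\mathcal B^*$. By Theorem 3 there is only one such decomposition.

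Conversely, suppose that $\sqsubseteq$ is not total for some member, and let $\Pi$ satisfy **LP** and **TCR** on $\mathcal K$. By Theorem 3, Proposition 1 and Lemma 2(iii), there are two pure attainable lists with different values. Approximate them by normalized schedules of encodings $W$ and $W'$. Repeating an encoding on independent blocks, as in Appendix A.1, preserves its normalized schedule. We may therefore assume that $W$ and $W'$ encode the same $T^N$.

Lemma 1 uses only distributions in $\mathcal K$. For sufficiently good approximations it gives
$$\Pi(\mathbf S^N;W)\ne\Pi(\mathbf S^N;W'),$$
so **REI** fails. Moreover, $\Pi(\mathbf S^N;W'\mid W)$ is a non-negative decomposition of the zero profile, so it vanishes. Hence **TCR** gives $\Pi(\mathbf S^N;(W,W'))=\Pi(\mathbf S^N;W)$. Likewise, $\Pi(\mathbf S^N;(W',W))=\Pi(\mathbf S^N;W')$. These two targets differ only by a permutation of their components. ∎

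It suffices to check the criterion on distributions that generate the class, because each closure operation preserves the relation $\mathbf a\sqsubseteq\mathbf b$. For copies, this follows from (4.2) and Lemma 3. For functions of the target, it follows from Lemma 3, since appending $T$ to a disclosure of $\varphi(T)$ gives a disclosure of $T$. For conditioning, it follows from Definition 2.

For example, all three properties hold on the class generated by any sources that are exchangeable given the target, since the collections are then ordered by size. This includes the AND and XOR gates with uniform inputs. They cannot all hold on any closed class containing the example of Section 4.2.

## 6 Discussion

Earlier inconsistency results exhibit a distribution on which a set of properties fails. For **LP**, **TCR** and **REI**, Theorem 4 shows that every finite distribution with two collections that are incomparable in the less noisy order generates such a counterexample. Theorems 1–3 measure how large the failure is.

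The results have four limitations. First, they concern finite alphabets and the limit of many copies, and we give no bound on the number of copies needed. Closure under copies cannot be dropped from Theorem 4: if the target takes at most two values, every splitting of it is trivial and MMI satisfies **TCR**. Second, for $n\ge3$ we have not determined the full shape of $\mathcal F$, and Theorem 2 leaves a gap of a factor $m(f)$. Third, the supremum in (4.1) allows disclosures of unbounded length, and our integral formula covers only binary targets. Fourth, a particular PID may take values outside $\mathcal F$, although the chained MMI PID does not.

**Unique information and secret keys.** For two sources, $U(\{1\}\backslash\{2\})$ lies between two known quantities. The one-way secret key rate [18] is the supremum of a single term of (4.1), so it is a lower bound. The BROJA unique information [19] is an upper bound. To see this, let $Q$ be any distribution with the given source–target marginals. Replacing the joint distribution by $Q$ does not change (4.1). The $l$th term is at most $I_Q(S_1;V_l\mid S_2,V_{<l})$, and these bounds sum to $I_Q(S_1;T\mid S_2)$. Hence no encoding forces the redundancy below its BROJA value.

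The comparison between the key rate and BROJA is discussed in [20]. Sums of successive information differences, without positive parts, occur in the key-rate bounds of Gohari and Anantharam [21].

**Polarization.** The passage from $(S_1,S_2)$ to $(S_1\oplus S_2,S_2)$ is the basic step of Arıkan's polar transform [22]. Polarization produces components that each observer either almost knows or knows almost nothing about, given the preceding ones. Renes, Sutter and Hassani [23] study how these components align for two channels under that particular transform. The set $\mathcal F$ describes the possible alignments when all encodings and all source collections are allowed.

## 7 Conclusion

A non-negative PID with a target chain rule depends on the encoding of the target in a way that the less noisy order controls. For finite alphabets, and per copy in the limit of many copies, that order determines which atoms can be forced to be positive and in which directions the decomposition can be moved. On closed classes, it also decides whether the dependence can be avoided at all. The full shape of the set of forced decompositions for three or more sources remains open.

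## Appendix

### A.1 Proof of Lemma 2(i)

A constant component contributes a zero entry, and closedness is immediate from the definition.

Let $W$ and $W'$ be encodings of $T^N$ and $T^M$ with $k$ components each. Apply $W$ to $r$ independent blocks and $W'$ to $s$ further independent blocks. For each $l$, combine all the $l$th components into one. By independence, the schedules add. The normalized schedule is thus the convex combination of the two normalized schedules with weight $rN/(rN+sM)$ on the first. These weights are dense in $[0,1]$, and convexity follows by taking limits. ∎

### A.2 Proof of Lemma 2(ii)

We use the strong functional representation lemma of Li and El Gamal [24, Theorem 1]. For finite-valued $(X,Y)$, it provides a finite-valued $R$, independent of $X$, such that $Y$ can be realized as a function of $(X,R)$ and
$$H(Y\mid R)\le I(X;Y)+\log(I(X;Y)+1)+4 .$$

Let $V$ be a disclosure with $k$ components, and take $M$ copies. For each $l$ and each value $v$ of $V_{<l}^M$, apply the lemma to the conditional distribution of $(T^M,V_l^M)$ given $v$. Choose the resulting variables $R_{l,v}$ independent of each other and of $(\mathbf S^M,T^M)$, and let $R$ be their collection.

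Generate $V_l^M$ recursively from $T^M$ and $R_{l,v}$ with $v=V_{<l}^M$. Since $R_{l,v}$ is independent of $(\mathbf S^M,T^M,V^M_{<l})$, this gives the correct joint distribution. It also gives
$$H(V_l^M\mid V_{<l}^M,R)\le I(T^M;V_l^M\mid V_{<l}^M)+\kappa_M,\qquad\kappa_M=\log\big(M\log|\operatorname{supp}T|+1\big)+4 .$$
Summing over the first $l$ components and using the Markov chain $\mathbf S^M-T^M-(R,V^M)$, we obtain
$$I(S_{\mathbf a}^M;R\mid V^M_{\le l})\le I(T^M;R\mid V^M_{\le l})=H(V^M_{\le l}\mid R)-I(T^M;V^M_{\le l})\le k\kappa_M. \tag{A.1}$$

For each fixed value of $R$, the vector $V^M$ is an encoding of $T^M$. The average of the normalized schedules of these encodings is attainable by Lemma 2(i). Its entries are
$$\tfrac1M\, I(S^M_{\mathbf a};V_l^M\mid V_{<l}^M,R).$$
By (A.1), they differ from $I(S_{\mathbf a};V_l\mid V_{<l})$ by at most $k\kappa_M/M$, which tends to zero. ∎

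### A.3 Proof of Lemma 2(iii)

*Random binning.* We recall a standard estimate (see [12]). Let $(X,Y)$ be finite-valued and $r\ge0$. Assign to each value of $X^M$ an independent string of fair bits, and let $B$ consist of the first $d=\lfloor Mr\rfloor$ bits assigned to $X^M$. For every assignment,
$$H(B\mid Y^M)\le M\min\{r,H(X\mid Y)\}.$$
For fixed $(x,y)$, the conditional probability given $y$ of the bin containing $x$ has expectation at most $p(x\mid y)+2^{-d}$. Jensen's inequality and the law of large numbers therefore give
$$\mathbb E\,H(B\mid Y^M)\ge\mathbb E\min\{-\log p(X^M\mid Y^M),\,d\}-1=M\min\{r,H(X\mid Y)\}-o(M).$$
The gap to the upper bound is non-negative and has expectation $o(M)$. So, for any finitely many choices of $Y$ and $r$, a single assignment achieves
$$H(B\mid Y^M)=M\min\{r,H(X\mid Y)\}-o(M) \tag{A.2}$$
for all of them.

*Splitting an entry.* Enumerate $\mathcal B_n$ as $f_1,\dots,f_K$ so that pointwise smaller functions come first. We show that attainability is preserved when every entry $x$ is replaced by
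$$\mu(x)(f_1)\,f_1,\ \dots,\ \mu(x)(f_K)\,f_K .$$
The new list is pure and has the same value. The replacement is continuous and homogeneous, so it suffices to treat the schedule of an encoding $W$ of $T^N$. Regarding a block as one copy, we may assume $N=1$.

Fix $l$, and put $x=x_l$ and $h=H(W_l\mid W_{<l})$. Then $H(W_l\mid W_{<l},S_{\mathbf a})=h-x(\mathbf a)$. Define
$$t_j=x([n])-\sum_{i\le j}\mu(x)(f_i),\qquad j=0,\dots,K,$$
so that $h\ge t_0\ge\dots\ge t_K=0$. The level sets of $x$ shrink as the level increases. By the choice of enumeration, the indicator of $\{x>t\}$ therefore equals $f_j$ for $t\in[t_j,t_{j-1})$.

Take $M$ copies and bin $W_l^M$ as above. For $0<j<K$, let $B_j$ consist of the first $\lfloor M(h-t_j)\rfloor$ bits. Let $B_0$ be constant and $B_K=W_l^M$. Applying (A.2) with $Y=W_{<l}$ and with $Y=(W_{<l},S_{\mathbf a})$ gives
$$I(S^M_{\mathbf a};B_j\mid W^M_{<l})=M\,\big(x(\mathbf a)-t_j\big)_++o(M).$$
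For $j=0$ and $j=K$ this holds directly, without an error term. Since $B_{j-1}$ is a function of $B_j$,
$$\tfrac1M\, I(S^M_{\mathbf a};B_j\mid B_{j-1},W^M_{<l})\longrightarrow\big(x(\mathbf a)-t_j\big)_+-\big(x(\mathbf a)-t_{j-1}\big)_+=\mu(x)(f_j)\,f_j(\mathbf a).$$
Replacing each $W_l^M$ by its components $B_1,\dots,B_K$ yields encodings of $T^M$ whose normalized schedules converge to the required list. ∎

### A.4 Proof of Proposition 2

Keep the channel fixed and regard all quantities as functions of the prior $p\in[0,1]$. Write $I_{\mathbf a}(p)$ for $I(\mathbf a)$, $U(p)$ for $U(\mathbf a\backslash\mathbf b)$, and $w(p)$ for the claimed integral. Put $\phi=I_{\mathbf a}-I_{\mathbf b}$.

Differentiation gives $-I_{\mathbf a}''=J_{\mathbf a}/\ln2$, and $I_{\mathbf a}$ vanishes at $0$ and $1$. The kernel $\min\{p,q\}-pq$ is the Green function of $-d^2/dp^2$ with these boundary values. Hence $-w''=(-\phi'')_+$ and $0\le w\le I_{\mathbf a}$. Also, both $w$ and $w-\phi$ are concave on $[0,1]$.

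*Upper bound.* For a disclosure, the posteriors $q_l=P(T=1\mid V_{\le l})$ form a martingale from $p$ to $\{0,1\}$. We have
$$x_l(\mathbf a)-x_l(\mathbf b)=\mathbb E\big[\phi(q_{l-1})-\phi(q_l)\big].$$
By concavity of $w$ and $w-\phi$, the positive part of this is at most $\mathbb E[w(q_{l-1})-w(q_l)]$. Summing over $l$ gives $U\le w$.

*Lower bound.* Let $p=\lambda p_1+(1-\lambda)p_0$. First disclose a bit that leads to the posterior $p_1$ with probability $\lambda$ and to $p_0$ otherwise. Then run nearly optimal disclosures for $p_1$ and $p_0$ one after the other, each being constant outside its own case. This shows that
$$U(p)\ge\lambda U(p_1)+(1-\lambda)U(p_0)+\big(\phi(p)-\lambda\phi(p_1)-(1-\lambda)\phi(p_0)\big)_+ .$$
So $U$ and $U-\phi$ are concave. On $(0,1)$, the measure $-U''$ therefore dominates both $0$ and $-\phi''(q)\,dq$, and hence it dominates $-w''(q)\,dq$. Thus $U-w$ is concave on $(0,1)$. Since $U\ge0$ and $w$ tends to zero at both endpoints, $U\ge w$. ∎
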